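# Projection-Free Newton Steps for Monotone Equations with Lipschitz Jacobian: The Critical Exponent Is 2/5 in the Plane and Smaller in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex minimization, an inexact proximal step with small relative error needs no subsequent projection. We ask how far this extends to a monotone equation $F(x)=0$ with Lipschitz Jacobian, when each step is one Newton step with regularization $M\|F(x^k)\|^\tau$, $\tau>0$. In the plane, taking $M$ large in terms of the Lipschitz constant and the initial distance to a zero guarantees convergence if and only if $\tau\le 2/5$. For $2/5<\tau<1$, which includes the usual value $1/2$, every $M$ admits a strongly monotone example on which the method cycles with arbitrarily small relative errors. In dimension four or more, such cycles exist already for $8/21<\tau<1$. A large $M$ suffices in every dimension when $\tau<1/3$.

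**Keywords:** proximal methods, regularized Newton method, monotone operators, counterexamples

## 1. Introduction

The proximal point algorithm tolerates summable errors (Rockafellar, 1976). Solodov and Svaiter (1999a) showed that it also tolerates a fixed relative error if each step is followed by a projection onto a separating hyperplane. They used this to globalize Newton's method for monotone equations (Solodov and Svaiter, 1999b).

Humes and Silva (2005) proved that the projection can be dropped in convex minimization: for an objective bounded below and bounded regularization parameters, all cluster points are still minimizers. Their motivating example of an inexact proximal step is one regularized Newton step. They close by recalling that their theorem fails for general monotone operators. The counterexample behind that remark chooses its errors freely. The error of a Newton step is a Taylor remainder of the operator itself, so the remark does not settle the motivating example.

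We study this question for monotone maps $F$ with $L$-Lipschitz Jacobian and for the regularization $\alpha_k=M\|F(x^k)\|^\tau$. Call $\tau>0$ *safe in dimension $n$* if, for all $L,R>0$, every sufficiently large $M$ gives convergence to a zero for all such maps on $\mathbb R^n$ and all starting points within distance $R$ of a zero. We prove the following.

| Dimension | Safe | Not safe |
|---|---|---|
| $n=2$ | $\tau\le 2/5$ | $\tau>2/5$ |
| $n=3$ | $\tau<1/3$ | $\tau>2/5$ |
| $n\ge4$ | $\tau<1/3$ | $\tau>8/21$ |

Our first aim is to construct the counterexamples. They are periodic, and each of their steps passes the acceptance test of Humes and Silva with any prescribed positive tolerance. Our second aim is to show that the planar examples cannot be improved. Since $8/21<2/5$, the two results together prove that the limit depends on the dimension. We do not determine it exactly for $n\ge3$.

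Section 2 presents the algorithm as an inexact proximal method, and Section 3 builds the cycles. Section 4 shows that monotonicity restricts Taylor remainders. This is used in Section 5 to prove convergence in any dimension, and in Section 6 to settle the planar case.

## 2. The regularized Newton algorithm

Let us consider the problem of finding a zero of a differentiable map $F:\mathbb R^n\to\mathbb R^n$ such that, for all $x,y$,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|. \tag{1}$$

The symmetric part $S(x)$ of $F'(x)$ is positive semidefinite. Hence $\|(F'(x)+\alpha I)^{-1}\|\le1/\alpha$ for $\alpha>0$.

**Algorithm 1.** *Regularized Newton Algorithm without Projection*

*Let $F$ satisfy (1). Choose $M>0$ and $\tau>0$.*

1. *Initialization: Take $x^0\in\mathbb R^n$.*
2. *Iteration: If $F(x^k)=0$, keep $x^{k+1}=x^k$. Otherwise, set*
$$\alpha_k=M\|F(x^k)\|^\tau,\qquad d^k=-(F'(x^k)+\alpha_kI)^{-1}F(x^k),\qquad x^{k+1}=x^k+d^k.$$

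Write $\mathcal R(x,d)\stackrel{\rm def}{=}F(x+d)-F(x)-F'(x)d$. The error in the proximal equation is

$$e^k\stackrel{\rm def}{=}F(x^{k+1})+\alpha_kd^k=\mathcal R(x^k,d^k),$$

and we have

$$\|d^k\|\le\|F(x^k)\|/\alpha_k,\qquad \|e^k\|\le L\|d^k\|^2/2. \tag{2}$$

The acceptance criterion used by Humes and Silva, with tolerance $\sigma\in(0,1)$, is

$$\|e^k\|\le\sigma\max\{\|F(x^{k+1})\|,\ \alpha_k\|d^k\|\}. \tag{AC}$$

By (2), it holds automatically if $\tau=1/2$ and $M^2\ge L/(2\sigma)$. This makes $1/2$ the natural exponent in optimization.

We will need three standard facts about inexact proximal steps.

**Lemma 1.** *Let $F$ be monotone, $F(\bar x)=0$, $\alpha>0$, and $F(z^+)+\alpha(z^+-z)=e$. Then*

*(a)* $\|z^+-\bar x\|\le\|z-\bar x\|+\|e\|/\alpha$;

*(b)* $\|z-\bar x\|^2=\|z^+-\bar x\|^2+\|z^+-z\|^2+\frac2\alpha\langle F(z^+)-e,z^+-\bar x\rangle$;

*(c)* $\|F(z^+)\|^2+2\alpha\langle F(z^+)-F(z),z^+-z\rangle\le\|F(z)\|^2+\|e\|^2$.

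**Proof:** We have $z-\bar x+e/\alpha=(z^+-\bar x)+F(z^+)/\alpha$. The two terms on the right have a nonnegative inner product, which gives (a). Solving for $z-\bar x$ and squaring gives (b). For (c), put $D=F(z^+)-F(z)$. Then

$$\|F(z^+)\|^2-\|F(z)\|^2=-2\alpha\langle D,z^+-z\rangle+2\langle e,D\rangle-\|D\|^2,$$

and the last two terms add up to at most $\|e\|^2$. □

From now on, $C$ denotes a positive absolute constant whose value may change from line to line.

## 3. Cycles

For a rotation field, exact proximal steps spiral inwards. We will alter the Jacobian near each iterate so that the Newton error cancels this motion. To keep the map monotone, we make it increase steeply along the orbit near the iterates, by means of a sawtooth. In dimension four the orbit can also wind in a second plane. The teeth then lie on different parallel circles, and each has more room to decay.

Both examples are built in $\mathbb R^2\times\mathbb R^2$, with points $z=(x,y)$. Let $\kappa\in(0,1)$ be a small constant and let $\ell$ be an integer, large in terms of $\kappa$. The constants $C$ depend on neither. We use one of two sets of parameters:

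| | $N$ | $m$ | $\nu$ | $\alpha$ | $\rho$ | $a_1$ | $a_2$ | $\varepsilon$ |
|---|---|---|---|---|---|---|---|---|
| I | $\ell^3$ | $1$ | $1$ | $\kappa^2\ell$ | $0$ | $\kappa\ell^{-1}$ | $\kappa\ell^{-1}$ | $\kappa^3\ell^{-5}$ |
| II | $\ell^{13}$ | $\ell^3$ | $\ell^2$ | $\kappa^2\ell^5$ | $\kappa\ell^{-6}$ | $\kappa\ell^{-4}$ | $\kappa\ell^{-1}$ | $\kappa^3\ell^{-20}$ |

Define

$$r=\frac N{2\pi},\quad \theta=\frac1r,\quad \omega=\frac{2\pi}m,\quad \beta=\frac{a_1^2}r,\quad w_i=(a_i\varepsilon)^{1/3},\quad \lambda=\kappa^{1/6}.$$

In case I this gives $w_1=w_2=\kappa^{4/3}\ell^{-2}$ and $\beta=2\pi\kappa^2\ell^{-5}$. In case II it gives $w_1=\kappa^{4/3}\ell^{-8}$, $w_2=\kappa^{4/3}\ell^{-7}$ and $\beta=2\pi\kappa^2\ell^{-21}$. Substitution shows that, in both cases,

$$w_1\le w_2\le a_1\le a_2\le1,\qquad \nu\varepsilon\le w_1^2, \tag{3}$$

$$\frac{\nu\varepsilon}m\le\lambda\beta,\qquad \frac{\nu\varepsilon}{a_1}\le\lambda\sqrt{a_1\beta},\qquad \frac{\nu\varepsilon}{w_2}\le\lambda\sqrt{a_2\beta}, \tag{4}$$

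$$a_1^2+\frac\alpha r\le8\lambda w_1,\qquad \rho\Big(a_2+\frac\alpha{m^2}\Big)\le2\lambda w_2. \tag{5}$$

Let $U$ rotate $x$ by $\theta$ and $y$ by $\omega$. The orbit will be $p^j\stackrel{\rm def}{=}U^j(r,0,\rho,0)$. It has period $N$, because $m$ divides $N$. Let $y^j$ be the second component of $p^j$.

Fix an even $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(t)=\int_{-\infty}^t\zeta(t'/2)\,dt'$. The sawtooth $\chi$ is given by $\chi(0)=0$ and

$$\chi'(t)=\sum_{i=1}^2\Big(\frac1{w_i}\sum_{j\in\mathbb Z}\zeta\Big(\frac{t-jm}{w_i}\Big)-\frac1m\int_{\mathbb R}\zeta\Big).$$

It is $m$-periodic, with $|\chi|\le C$, $|\chi'|\le C/w_1$ and $|\chi''|\le C/w_1^2$. Moreover, $\chi'\ge-8/m$ everywhere, and $\chi'\ge1/w_i-8/m$ within distance $w_i$ of $m\mathbb Z$.

Write $x=\varrho u$ with $\varrho=\|x\|$ and $u=(\cos(t/r),\sin(t/r))$, so that $t$ is defined modulo $N$. Let $J$ be the rotation by $\pi/2$. Define

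$$P=\beta\varrho+a_1^2\,\psi\Big(\frac{\varrho-r}{a_1}\Big),\qquad Q=\varepsilon\,\zeta\Big(\frac{\varrho-r}{a_1}\Big)\sum_{j=0}^{m-1}\chi(t-j)\,\zeta\Big(\frac{\|y-y^j\|}{w_2}\Big),$$

and $G(z)=(Pu+QJu,\ a_2y)$. Near $x=0$ this is simply $(\beta x,a_2y)$.

With $\mathbf e_1,\dots,\mathbf e_4$ the canonical basis, the Jacobian will be altered by

$$B_i(z)=\sum_{j=0}^{N-1}\zeta\Big(\frac{4\|z-p^j\|}{w_i}\Big)\langle z-p^j,U^j\mathbf e_2\rangle\,U^j\mathbf e_{2i-1},\qquad i=1,2.$$

The map $B_i$ is supported in the union $\Omega_i$ of the disjoint closed balls of radius $w_i/2$ around the points $p^j$. Our operator is

$$F(z)=G(z)+c_1B_1(z)+c_2B_2(z)-(\eta_1Jx,\ \eta_2Jy). \tag{6}$$

It is $C^\infty$, it vanishes at the origin, and it satisfies $F\circ U=U\circ F$.

**Lemma 2.** *There are absolute constants $c_0,L_0>0$ with the following property. If $\kappa$ is small, $\ell$ is large and $|c_i|\le c_0w_i$ for $i=1,2$, then $F$ is strongly monotone and $F'$ is $L_0$-Lipschitz, for all $\eta_1,\eta_2$.*

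**Proof:** At any point, at most $3\nu$ terms of the sum defining $Q$ are active. This is clear in case I. In case II, two active indices satisfy $\|y^j-y^{j'}\|\le4w_2$, so their distance modulo $m$ is at most $mw_2/\rho\le\nu$.

Hence $Q$ and its first and second partial derivatives in $(\varrho,t,y)$ are bounded by $C\nu\varepsilon/w_1^2\le C$. The function $P-\beta\varrho$ and its first two derivatives are also bounded by $C$. Both functions vanish for $\varrho\le1$. Finally, $\|c_iB_i''\|\le C|c_i|/w_i$. This proves the Lipschitz bound.

For monotonicity, write $\xi=(\xi_1u+\xi_0Ju,\ \xi_2)$ with $\xi_2\in\mathbb R^2$. Differentiation in polar coordinates gives

$$\Gamma\stackrel{\rm def}{=}\langle G'\xi,\xi\rangle=P_\varrho\xi_1^2+\frac{P+rQ_t}\varrho\xi_0^2+a_2\|\xi_2\|^2+\xi_0\Big[\Big(Q_\varrho-\frac Q\varrho\Big)\xi_1+\langle\nabla_yQ,\xi_2\rangle\Big].$$

Outside the shell $|\varrho-r|\le2a_1$ we have $Q=0$, so $\Gamma\ge\beta\|\xi\|^2$. Inside it, $P_\varrho\ge a_1$, $P/\varrho\ge\beta$, and

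$$Q_t\ge-\frac{C\nu\varepsilon}m,\qquad \Big|Q_\varrho-\frac Q\varrho\Big|\le\frac{C\nu\varepsilon}{a_1},\qquad \|\nabla_yQ\|\le\frac{C\nu\varepsilon}{w_2}.$$

By (4), for small $\kappa$ we obtain

$$\Gamma\ge\tfrac14\big(\beta\xi_0^2+a_1\xi_1^2+a_2\|\xi_2\|^2\big). \tag{7}$$

On the ball of $\Omega_i$ around $p^j$ we have $|\varrho-r|\le a_1$, $\|y-y^j\|\le w_2$ and $|t-j|\le w_i$. The lower bound on $Q_t$ therefore improves by $\varepsilon/w_i$, and $\varepsilon\xi_0^2/(2w_i)$ may be added to the right side of (7). By (3), $\varepsilon/w_i=w_i^2/a_i\le a_1$. Thus, on $\Omega_i$,

$$\Gamma\ge\frac{w_i^2}{4a_i}\|\xi\|^2\quad\text{and}\quad\Gamma\ge\frac{a_i}4\|\xi_i\|^2,\qquad\text{whence}\qquad \Gamma\ge\frac{w_i}4\|\xi_i\|\|\xi\|.$$

On the same ball, $|\langle U^j\mathbf e_{2i-1},\xi\rangle|\le\|\xi_i\|+w_i\|\xi\|$. It follows that

$$|\langle B_i'\xi,\xi\rangle|\le C(\|\xi_i\|+w_i\|\xi\|)\|\xi\|\le C\Gamma/w_i.$$

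The last term of (6) is skew. So, for small $c_0$, we have $\langle F'\xi,\xi\rangle\ge\Gamma/2\ge\beta\|\xi\|^2/8$ everywhere. □

The four free coefficients are exactly what is needed to prescribe the Newton step.

**Lemma 3.** *If $\kappa$ is small and $\ell$ is large, there are $\eta_1,\eta_2$ and $|c_i|\le c_0w_i$ such that*

$$F(p^j)+(F'(p^j)+\alpha I)(p^{j+1}-p^j)=0\qquad\text{for all }j. \tag{8}$$

**Proof:** By symmetry, it suffices to treat $j=0$. Put

$$d=p^1-p^0=\big(r(\cos\theta-1),\ r\sin\theta,\ \rho(\cos\omega-1),\ \rho\sin\omega\big)$$

and $E=G(p^0)+(G'(p^0)+\alpha I)d$. For large $\ell$ we have $\alpha\ge1$, $|d_1|\le1/r$ and $1/2\le d_2\le1$.

The first row of $G'(p^0)$ is $(P_\varrho,-Q/r,0,0)$, and all entries of this matrix are bounded by $C$. Also $P(r)\le Ca_1^2$. Hence

$$|E_1|\le C(a_1^2+\alpha/r),\qquad |E_2|\le C\alpha,$$

$$E_3=a_2\rho\cos\omega+\alpha\rho(\cos\omega-1),\qquad E_4=(a_2+\alpha)\rho\sin\omega.$$

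Since $B_i(p^0)=0$ and $B_i'(p^0)d=d_2\mathbf e_{2i-1}$, equation (8) reads

$$E_1+\eta_1r\sin\theta+c_1d_2=0,\qquad E_2=\eta_1r\cos\theta,$$

$$E_3+\eta_2\rho\sin\omega+c_2d_2=0,\qquad E_4=\eta_2\rho\cos\omega.$$

Take $\eta_1=E_2/(r\cos\theta)$ and $\eta_2=(a_2+\alpha)\tan\omega$, and solve for $c_1$ and $c_2$. This gives

$$|c_1|\le C(a_1^2+\alpha/r),\qquad |c_2|\le C\rho(a_2+\alpha/m^2).$$

By (5), $|c_i|\le C\lambda w_i$, which is at most $c_0w_i$ for small $\kappa$. □

We now fix $\kappa$ and rescale.

**Theorem 1.** *Assume that $n\ge2$ and $2/5<\tau<1$, or that $n\ge4$ and $8/21<\tau<1$. Let $L,R,M>0$ and $\sigma\in(0,1)$. There is a strongly monotone $C^\infty$ map on $\mathbb R^n$ satisfying (1), and a starting point within distance $R$ of its zero, for which Algorithm 1 generates a nonconstant periodic sequence. Every step satisfies (AC). For $n\ge2$ and $\tau\ge1$, the same holds for all sufficiently large $M$.*

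**Proof:** In case I we have $c_2=\eta_2=0$. So $F$ maps the plane $y=0$, which contains the orbit, into itself, and we restrict $F$ to this plane. In either case, extra dimensions are added by taking the product with an identity map.

As $\ell\to\infty$, we have $\alpha\to\infty$ and $\|d\|\to1$. The radius $\|p^0\|$ has exact order $\alpha^b$, with $b=3$ in case I and $b=13/5$ in case II. The error of a step is at most $L_0\|d\|^2/2$. Hence (AC) holds for large $\ell$, and the common value $g$ of the residuals $\|F(p^j)\|$ satisfies $g/\alpha\to1$.

For $\gamma,h>0$, consider $\hat F(z)=\gamma hF(z/h)$. Its Jacobian is $(L_0\gamma/h)$-Lipschitz. By (8), its Newton step with parameter $\gamma\alpha$ takes $hp^j$ to $hp^{j+1}$. The residual at these points is $\gamma hg$, and (AC) is unaffected by the scaling. This is a run of Algorithm 1 exactly when

$$\gamma\alpha=M(\gamma hg)^\tau. \tag{9}$$

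If $\tau<1$, take $h=R/\|p^0\|$ and solve (9) for $\gamma$. Then $\gamma/h$ has order $\alpha^{\,b-1-b\tau/(1-\tau)}$. It tends to zero when $\tau>(b-1)/(2b-1)$, and this bound is $2/5$ in case I and $8/21$ in case II. So $L_0\gamma/h\le L$ for large $\ell$.

If $\tau\ge1$, fix a large $\ell$ in case I and take $\gamma=hL/L_0$. The value of $M$ determined by (9) is proportional to $h^{1-2\tau}$. It takes all large values as $h\to0$. □

## 4. The rigidity property

The sawtooth was needed because a monotone map that barely increases along a segment has a small Taylor remainder on it. We now make this precise.

**Lemma 4.** *Let $F$ satisfy (1) with $L=1$. Let $u$ be a unit vector and $a=\langle S(z)u,u\rangle$.*

*(a) For $T>0$, we have $\langle F(z)-F(z-Tu),u\rangle\ge\frac12\min\{a,T\}^2$.*

*(b) For $h\ne0$ and $\varepsilon=\langle F(z+h)-F(z),h\rangle/\|h\|$, we have*

$$|\langle\mathcal R(z,h),u\rangle|\le7\|h\|\big(\varepsilon^{1/2}+(a\varepsilon)^{1/3}\big).$$

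**Proof:** The left side of (a) is at least $\int_0^T\max\{a-t,0\}\,dt$, which gives the bound.

For (b), put $H=\|h\|$, $\hat h=h/H$ and $w=\varepsilon^{1/2}+(a\varepsilon)^{1/3}$. Since $\|\mathcal R(z,h)\|\le H^2/2$, we may assume $H>w$. For $0\le t\le H$, let $A_t=F'(z+t\hat h)$, let $S_t$ be its symmetric part, and let $c(t)=\langle S_t\hat h,u\rangle$. Then

$$\langle\mathcal R(z,h),u\rangle=\int_0^H\Big(2c(t)-2c(0)-\langle(A_t-A_0)^{T}\hat h,u\rangle\Big)dt. \tag{10}$$

The function $\varphi(y)=\langle F(z+y+t\hat h)-F(z+y),\hat h\rangle$ is nonnegative, has a $2$-Lipschitz gradient, and satisfies $\varphi(0)\le\varepsilon$. Evaluating it at $-\nabla\varphi(0)/2$ gives $\|\nabla\varphi(0)\|^2\le4\varepsilon$. That is,

$$\|(A_t-A_0)^T\hat h\|\le2w.$$

Since $S_t$ is positive semidefinite, $c(t)^2\le(a+t)\langle S_t\hat h,\hat h\rangle$. Also $\int_0^H\langle S_t\hat h,\hat h\rangle dt=\varepsilon$. If $\varepsilon=0$, then $c\equiv0$ and (10) vanishes. Otherwise, for $w\le T\le H$, the Cauchy–Schwarz inequality gives

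$$\frac1T\int_0^T|c(t)|\,dt\le\sqrt{\varepsilon+a\varepsilon/T}\le w.$$

As $c$ is $1$-Lipschitz, the choice $T=w$ shows that $|c(0)|\le3w/2$. The choice $T=H$ then bounds the absolute value of (10) by $H(2w+3w+2w)$. □

## 5. Convergence in any dimension

Let $x^*$ be a zero with $\|x^0-x^*\|\le R$. Passing to the map $F(x^*+Rx)/(LR^2)$ replaces $M$ by $ML^{\tau-1}R^{2\tau-1}$. In the lemmas and proofs below we therefore assume

$$L=R=1,\qquad F(0)=0,\qquad 0<\tau\le2/5.$$

We cut the run into *stages*. A stage that starts with residual $g>0$ ends at the first iterate whose residual is below $g/2$, and the next stage starts there. While studying one stage, we number its iterates $x^0,\dots,x^K$, allowing $K=\infty$ at first, and we write

$$\alpha=Mg^\tau,\qquad s=g/\alpha,\qquad q=g/\alpha^2.$$

The *drift* of the stage is the least $D\ge0$ such that $\|x^k-\bar x\|\le\|x^0-\bar x\|+D$ for all its iterates and all zeros $\bar x$.

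Stages with large regularization are easy to handle.

**Lemma 5.** *If a stage has $\|x^0\|\le1$ and $\alpha\ge4$, then $K\le1+C/s^2$, and its iterates satisfy $\|x^k\|\le1$ and $\|F(x^k)\|\le2g$.*

**Proof:** Let $k<K$, so that $\alpha_k\ge2$, and assume $\|x^k\|\le1$. The identity

$$(F'(x^k)+\alpha_kI)x^{k+1}=\alpha_kx^k+\mathcal R(x^k,-x^k)$$

gives $\|x^{k+1}\|\le5/4$. Lemma 1(b) and (2) then give $\|x^{k+1}\|^2\le\|x^k\|^2-\frac38\|d^k\|^2$. So the stage stays in the unit ball, and $\sum\|d^k\|^2\le8/3$.

By (2), $\|e^k\|\le\|d^k\|\|F(x^k)\|/4$. Lemma 1(c) yields

$$\|F(x^k)\|^2\le g^2\prod_{j<k}\big(1+\|d^j\|^2/16\big)\le4g^2.$$

Finally, for $k+1<K$ we have $g/2\le\alpha_k\|d^k\|+\|d^k\|^2/2\le3\alpha\|d^k\|$. Thus $\|d^k\|\ge s/6$, which bounds $K$. □

When $\alpha$ is small, the distance to the zeros may increase. We then compare the iterates with an auxiliary proximal sequence that is pulled towards them. Lemma 4 will show that the total pull is small.

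**Lemma 6.** *There is an absolute constant $\delta_0>0$ with the following property. Consider a stage with $\|x^0\|\le2$ and $\alpha\le4$. Put $\delta=g^2/\alpha^6$; if $n=2$, one may take $\delta=g^2/\alpha^5$ instead. If $\delta\le\delta_0$, then $K\le1+C/s^2$, all residuals in the stage are at most $2g$, and the drift is at most $C\delta^{1/6}\le1$.*

**Proof:** We have $q\le4\sqrt\delta$ and $s=q\alpha\le16\sqrt\delta$, so we may assume $q\le10^{-4}$ and $s\le1$. Put $\mu=100s$ and $z^0=x^0$, and define $z^{k+1}$ by

$$F(z^{k+1})+\alpha_k(z^{k+1}-z^k)=\mu(x^{k+1}-z^{k+1}). \tag{11}$$

This is possible because a continuous monotone map plus a positive multiple of the identity is onto (Minty, 1962). Write

$$v^k=x^k-z^k,\qquad h^k=z^{k+1}-z^k,\qquad V_l=\sum_{k\le l}\|v^k\|^2.$$

Subtracting (11) from the definition of $e^k$ gives

$$F(x^{k+1})-F(z^{k+1})+\alpha_k(v^{k+1}-v^k)+\mu v^{k+1}=e^k. \tag{12}$$

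We prove by induction on $l<K$ that

$$\|F(x^l)\|\le2g,\qquad \|v^l\|\le s/50,\qquad V_l\le10^{-8}\alpha^2. \tag{13}$$

This is clear for $l=0$. Let $1\le l<K$ and assume (13) for all smaller indices. In Steps 1–5, $k$ ranges over $0,\dots,l-1$.

*Step 1: sizes.* Since $g/2\le\|F(x^k)\|\le2g$, the definition of $\alpha_k$ and (2) give

$$\alpha/2\le\alpha_k\le2\alpha,\qquad \|d^k\|\le2s,\qquad \|e^k\|\le2s^2=2qg. \tag{14}$$

Since $\|F(x^{k+1})\|\ge g/2$, we also have $\|d^k\|\ge s/5$. The inner product of (12) with $v^{k+1}$ gives

$$(\alpha_k+\mu)\|v^{k+1}\|\le\alpha_k\|v^k\|+\mu s/50,$$

so $\|v^l\|\le s/50$. From $h^k=d^k-v^{k+1}+v^k$ and (12), we now get

$$s/7\le\|h^k\|\le3s,\qquad \|F(x^{k+1})-F(z^{k+1})\|\le g/10.$$

Moreover, $V_l\le V_{l-1}+q^2\alpha^2\le2\cdot10^{-8}\alpha^2$.

*Step 2: residuals.* Let $\varepsilon_k=\langle F(z^{k+1})-F(z^k),h^k\rangle/\|h^k\|\ge0$. Lemma 1(c), applied to (11), gives

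$$\|F(z^l)\|^2+\frac g7\sum\varepsilon_k\le g^2+\mu^2V_l\le2g^2.$$

Hence $\|F(x^l)\|\le2g$ and $\sum\varepsilon_k\le14g$.

*Step 3: distances.* Put

$$X=\sum\frac{\mu\|v^{k+1}\|}{\alpha_k},\qquad y^k=z^{k+1}+\frac{F(z^{k+1})}{\alpha_k}=z^k+\frac{\mu v^{k+1}}{\alpha_k},\qquad \Delta_k=\|y^k\|-\|z^{k+1}\|.$$

Monotonicity and $\|F(z^{k+1})\|\ge2g/5$ imply

$$\|y^k\|^2-\|z^{k+1}\|^2\ge s^2/25. \tag{15}$$

Thus $\Delta_k\ge0$, and each of $\|y^k\|$, $\|z^{k+1}\|$ and $\sum\Delta_k$ is at most $2+X$. Summing (15) gives $ls^2\le50(2+X)^2$. By the Cauchy–Schwarz inequality,

$$X\le200\sqrt{ls^2}\,\sqrt{V_l}/\alpha\le(2+X)/5.$$

Therefore $X\le1/2$, and

$$ls^2\le C,\qquad \sum\Delta_k\le3,\qquad X\le C\sqrt{V_l}/\alpha. \tag{16}$$

*Step 4: rigidity.* The formula $\mathcal R(x,d)=\int_0^1(F'(x+td)-F'(x))d\,dt$ gives

$$\|e^k-\mathcal R(z^k,h^k)\|\le(2\|d^k\|+\|h^k\|)\max\{\|v^k\|,\|v^{k+1}\|\}\le7s\max\{\|v^k\|,\|v^{k+1}\|\}.$$

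Write $v^{k+1}=\|v^{k+1}\|u$ with $\|u\|=1$, and let $a=\langle S(z^k)u,u\rangle$. The segment from $z^{k+1}$ to $x^{k+1}$ lies within $4s$ of $z^k$, so

$$\langle F(x^{k+1})-F(z^{k+1}),v^{k+1}\rangle\ge(a-4s)\|v^{k+1}\|^2.$$

Take the inner product of (12) with $v^{k+1}$ again and use Lemma 4(b):

$$\begin{aligned}&\frac{\alpha_k}2\big(\|v^{k+1}\|^2-\|v^k\|^2\big)+(96s+a)\|v^{k+1}\|^2\\&\qquad\le7s\big(\|v^k\|^2+\|v^{k+1}\|^2\big)+21s\|v^{k+1}\|\big(\varepsilon_k^{1/2}+(a\varepsilon_k)^{1/3}\big).\end{aligned}$$

By Young's inequality, the last term is at most

$$(2s+a)\|v^{k+1}\|^2+Cs\varepsilon_k+C\frac{s^2(a\varepsilon_k)^{2/3}}{s+a}.$$

Let $b_k=\min\{s,\|S(z^k)\|\}$. Since $sa^{2/3}/(s+a)\le b_k^{2/3}$, we obtain

$$\frac{\alpha_k}{2s}\big(\|v^{k+1}\|^2-\|v^k\|^2\big)+87\|v^{k+1}\|^2-7\|v^k\|^2\le C\big(\varepsilon_k+(b_k\varepsilon_k)^{2/3}\big).$$

Multiply by $\alpha/\alpha_k\in[1/2,2]$ and sum. The first term telescopes to a nonnegative number, because $v^0=0$. The next two contribute at least $(87/2-14)V_l$. Hölder's inequality and Step 2 then give

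$$V_l\le C\big(g+g^{2/3}B^{1/3}\big),\qquad B\stackrel{\rm def}{=}\sum b_k^2. \tag{17}$$

*Step 5: the role of the dimension.* In any dimension, $B\le ls^2\le C$. For $n=2$ we claim that

$$b_{k+1}^2\le C(\alpha\Delta_k+\varepsilon_k). \tag{18}$$

Note that $b_{k+1}^2\le s^2\le g$. Put $z=z^{k+1}$. If $\|z\|\le s$, then (15) gives $\Delta_k\ge s/60$, and (18) follows.

Otherwise, let $u=z/\|z\|$ and $\hat h=h^k/\|h^k\|$. We have

$$0\le\langle F(z),u\rangle=\alpha_k\langle y^k-z,u\rangle\le2\alpha\Delta_k.$$

If $|\langle u,\hat h\rangle|\ge1/2$, then (11) gives $\langle F(z),u\rangle\ge g/28-2qg\ge g/40$, and (18) follows again.

If $|\langle u,\hat h\rangle|<1/2$, every unit vector of the plane equals $t_1u+t_2\hat h$ with $t_1^2+t_2^2\le2$. Hence

$$\|S(z)\|\le2\langle S(z)u,u\rangle+2\langle S(z)\hat h,\hat h\rangle.$$

Apply Lemma 4(a) in direction $u$ with $T=\|z\|>s$, and in direction $\hat h$ with $T=\|h^k\|\ge s/7$. This gives $b_{k+1}^2\le C(\langle F(z),u\rangle+\varepsilon_k)$ and proves (18).

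Since $b_0^2\le g=s\alpha\le\alpha$, summing (18) yields $B\le C\alpha$ in the plane. For either choice of $\delta$, (17) now gives

$$V_l/\alpha^2\le C\big(q+(g^2B/\alpha^6)^{1/3}\big)\le C\delta^{1/3}.$$

For small $\delta_0$ this completes the induction.

*Conclusion.* The bound on $K$ follows from (16). For $l<K$ and any zero $\bar x$, Lemma 1(a) applied to (11) gives

$$\|x^l-\bar x\|\le\|x^0-\bar x\|+X+s/50\le\|x^0-\bar x\|+C\delta^{1/6}.$$

By (13), the bounds (14) hold for every $k<K$. So the last step adds at most $\|e^{K-1}\|/\alpha_{K-1}\le4qs$ to the distance. □

Adding up the drifts gives our first convergence result.

**Theorem 2.** *Let $0<\tau<1/3$. There is a constant $C_\tau$, independent of $n$, with the following property. If $F$ satisfies (1), has a zero within distance $R$ of $x^0$, and $M\ge C_\tau L^{1-\tau}R^{1-2\tau}$, then Algorithm 1 converges to a zero of $F$. Moreover, $\|F(x^k)\|=O(k^{-1/(2-2\tau)})$.*

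**Proof:** Normalize as above, take $M\ge4$, and assume that no iterate is a zero. The initial residuals of the stages satisfy $g_{j+1}<g_j/2$. The stages with $\alpha\ge4$ come first and are finite in number. By Lemma 5, they stay in the unit ball.

The remaining stages have $g_j<1$ and $\delta^{1/6}=g_j^{1/3-\tau}/M$. For large $M$, each has $\delta\le\delta_0$, and the drift bounds of Lemma 6 add up to at most $1$. By induction, every stage starts in the ball of radius $2$, so Lemma 6 applies to all of them. The sequence is therefore bounded, $F(x^k)\to0$, and the drifts $D_j$ are summable.

Let $x^{k_j}$ be the first iterate of stage $j$, and let $\bar x$ be a cluster point of these iterates. It is a zero, and for $k\ge k_j$,

$$\|x^k-\bar x\|\le\|x^{k_j}-\bar x\|+\sum_{i\ge j}D_i.$$

Hence $x^k\to\bar x$.

Finally, all residuals are at most $\epsilon$ from the first stage with $g_j\le\epsilon/2$ onwards. The earlier stages take at most

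$$\sum_{g_j>\epsilon/2}\big(1+CM^2g_j^{2\tau-2}\big)=O(\epsilon^{2\tau-2})$$

steps, which gives the rate. □

## 6. The planar case

With $\delta=g^2/\alpha^5$, the same proof covers $\tau<2/5$ in the plane. At $\tau=2/5$, however, $\delta$ is the same in every stage, and the drift bounds are no longer summable. To reach this endpoint, we show that a planar stage is short whenever there is a second approximate zero.

**Lemma 7.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $n=2$ and consider a stage satisfying the hypotheses of Lemma 6. Suppose that a point $y$ and a number $0<\rho\le\min\{1,\|y\|\}$ satisfy $\|F(y)\|\le\eta\rho g$ and $q\le\eta\rho$. Then the drift is at most $Cq/\rho$.*

**Proof:** The stage lies in the ball of radius $3$, and (14) holds throughout it. Put $l=K-1$ and let $k$ range over $0,\dots,l-1$. Choose coordinates so that $y=(\|y\|,0)$.

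We first bound the horizontal motion. Monotonicity between $x^{k+1}$ and $y$ gives

$$F_1(x^{k+1})\le\langle F(x^{k+1}),x^{k+1}\rangle/\rho+4\eta g,$$

and hence

$$\max\{-d_1^k,0\}\le\frac{\langle F(x^{k+1}),x^{k+1}\rangle}{\rho\alpha_k}+12\eta s.$$

Lemma 1(b) gives $\sum\langle F(x^{k+1}),x^{k+1}\rangle/\alpha_k\le2+12qls$. Since $\sum d_1^k\le5$, we get

$$W\stackrel{\rm def}{=}\sum|d_1^k|\le9/\rho+48\eta ls. \tag{19}$$

Next we count the steps. Let $I_+$ contain the indices with $F_2(x^{k+1})\ge g/4$, let $I_-$ contain those with $F_2(x^{k+1})\le-g/4$, and let $I_0$ contain the rest. By (14), $d_2^k\le-s/10$ on $I_+$. On $I_0$ we have $|F_1(x^{k+1})|\ge g/4$, so $|d_1^k|\ge s/10$. In particular, $s|I_0|\le10W$.

If $I_+$ is not empty, define

$$\Theta(x)=\max_{j\in I_+}\big(x_2-x_2^{j+1}-8|x_1-x_1^{j+1}|\big),\qquad \Theta_+=\max\{\Theta,0\}.$$

Clearly $\Theta(x^{k+1})\ge0$ for $k\in I_+$. For $k\in I_-$ and $j\in I_+$, the vector $F(x^{j+1})-F(x^{k+1})$ has second component at least $g/2$ and first component at most $4g$ in absolute value. Monotonicity therefore gives $\Theta(x^{k+1})\le0$ for $k\in I_-$.

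For every $k$ we have $\Theta(x^{k+1})\le\Theta(x^k)+d_2^k+8|d_1^k|$, and $|d_2^k|\le20|d_1^k|$ on $I_0$. Thus, in all three cases,

$$\Theta_+(x^{k+1})\le\Theta_+(x^k)+28|d_1^k|-\frac s{10}\mathbf 1_{\{k\in I_+\}}.$$

As $\Theta_+(x^0)\le5$, summing gives $s|I_+|\le50+280W$. Reflecting the second coordinate gives the same bound for $I_-$.

Altogether, $ls\le100+570W$. For small $\eta$, (19) then implies $Ks\le C/\rho$. By Lemma 1(a) and (14), the drift is at most $4qsK\le Cq/\rho$. □

We can now complete the planar picture.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $n=2$ and $0<\tau\le2/5$. If $F$ satisfies (1), has a zero within distance $R$ of $x^0$, and $M\ge C_0L^{1-\tau}R^{1-2\tau}$, then Algorithm 1 converges to a zero of $F$, with $\|F(x^k)\|=O(k^{-1/(2-2\tau)})$. Consequently, an exponent $\tau>0$ is safe in the plane if and only if $\tau\le2/5$.*

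**Proof:** Begin as in Theorem 2. The stages with $\alpha<4$ have $g<1$, so

$$\delta=g^2/\alpha^5\le M^{-5},\qquad q\le M^{-2}g^{1/5}.$$

Take $M$ so large that $M^{-5}\le\delta_0$ and $M^{-2}\le\eta$. Put $g_*=\inf\{\|F(y)\|:\|y\|\ge1\}$. These stages fall into three consecutive groups. As long as they start in the ball of radius $2$, the following hold.

1. If $\eta g>g_*$, Lemma 7 applies with $\rho=1$. The drifts in this group add up to at most $CM^{-2}$.
2. At most $1+\log_2(1/\eta)$ stages have $g_*\le g\le g_*/\eta$. By Lemma 6, their drifts add up to at most $CM^{-5/6}$.
3. If $g<g_*$, the stage starts in the unit ball, by the definition of $g_*$.

For large $M$, the first two groups have total drift at most $1$. By induction, every stage does start in the ball of radius $2$. Hence the sequence is bounded, and $F(x^k)\to0$ at the rate computed in Theorem 2.

If the origin is the only zero, the sequence converges to it. Otherwise, take a zero $y\ne0$ and $\rho=\min\{1,\|y\|\}$. Lemma 7 applies to all late stages, because $q\to0$. Their drifts are therefore summable, and convergence follows as in Theorem 2.

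The last assertion follows by combining this with Theorem 1. □

## 7. Final comments

The question studied here comes from reading Sections 2 and 6 of Humes and Silva (2005) together. Earlier examples showing the need for a correction step, in Solodov and Svaiter (1999a) and Gárciga Otero et al. (2001), use freely chosen errors. For convex functions with Lipschitz Hessian and bounded level sets, Mishchenko (2023) and Doikov and Nesterov (2024) proved that Algorithm 1 with $\tau=1/2$ and a suitable $M$ reduces the objective gap at rate $O(k^{-2})$. Theorem 1 shows that no choice of $M$ in terms of $L$ and $R$ extends even the convergence of that method to monotone maps.

For monotone problems, Solodov and Svaiter (1999b) add a projection to the Newton step, and Monteiro and Svaiter (2012) add an extragradient step. Huang et al. (2020) use a merit function for strongly convex–concave saddle problems. Algorithm 1 is also a form of pseudo-transient continuation (Kelley and Keyes, 1998).

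Three ingredients of our proofs are borrowed. The gradient bound for a nonnegative function in Lemma 4 is usually associated with Glaeser (1963). The sequence (11) is an observer in the sense of control theory (Luenberger, 1971). The passage from summable drifts to convergence is the usual quasi-Fejér argument.

In the original units, the planar hypothesis $\delta\le\delta_0$ of Lemma 6 reads $L^3Rg^2\le\delta_0\alpha^5$. For the cycles of case I, the ratio $L_0^3rg^2/\alpha^5$ is bounded by an absolute constant. The regularization $(L^3Rg^2)^{1/5}$ is therefore the planar threshold up to a constant factor.

Our counterexamples depend on $M$, and we have not studied the stability of their cycles. The supremum of the safe exponents lies in $[1/3,2/5]$ for $n=3$ and in $[1/3,8/21]$ for $n\ge4$. Its exact value in these dimensions remains open.
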